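# How Many Sinkhorn Iterations Does Drifting Need to Identify the Target?

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. proved that the Sinkhorn drift between smooth positive densities vanishes only when the model equals the target. Their theorem assumes converged couplings, whereas their algorithm stops after an odd number $l$ of normalizations. We prove identifiability for this truncated field and determine the worst-case exponential growth rate of the number of iterations it needs. Let $\tau$ be the temperature, $D$ the diameter of the domain, and $\Delta=D^2/(2\tau)$. For arbitrary probability measures on the domain, zero drift implies equality if $l\le3$ or $l\gtrsim(1+\Delta)e^{\Delta}$. If the model satisfies a Poincaré inequality, a number of iterations polynomial in $1/\tau$ suffices. Conversely, for every odd $l\ge5$ and in every dimension, there are distinct positive analytic densities on a convex body whose drift vanishes on all of $\mathbb R^d$. In a sufficiently large fixed dimension, such pairs exist for $l$ as large as $ce^{\Delta}$. We also answer the $n$-particle question of He et al. negatively for all $n\ge3$ and $d\ge2$.

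## 1 Introduction

A drifting model [1] trains a one-step generator by moving its samples along a field that depends on the model law $q$ and the target $p$. The training signal disappears when this field is zero, so the field should be *identifiable*: it should vanish only if $q=p$. He et al. [2] build the field from Sinkhorn couplings. They prove identifiability for converged couplings and smooth densities on a connected compact domain, with positive model density [2, Proposition 3.7]. Their Algorithm 1 uses a finite number $l$ of normalizations, and for that field they prove only that $p=q$ gives zero drift.

Other work has treated the two ends of the range of $l$. At $l=1$ the Gaussian drift is a difference of smoothed scores and is identifiable [3, 4]. Vanishing on an open set suffices [5], and Lee and Chun [6] cover Matérn kernels. Gretton et al. [7] prove identifiability for a single geometric-mean normalization. The field at $l=\infty$ underlies W-Flow [8], and Nurgulan et al. [9] show that on compact connected manifolds it is identifiable exactly when the Gibbs kernel is injective on measures. To our knowledge, no identifiability result was available for $3\le l<\infty$.

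We show that injectivity of the kernel does not settle this range. First, identifiability is not monotone in $l$: the levels that work for all compactly supported measures are exactly $1$, $3$ and $\infty$. Second, on any fixed domain it returns exactly after finitely many iterations, uniformly over all pairs of measures. The worst-case number is $e^{\Delta+O(\log\Delta)}$, and it is polynomial for models with a Poincaré inequality. Third, we find the sharp dimension condition on the set where the drift must vanish. The example showing sharpness has a planar variant that answers, for $d\ge2$, the question on empirical measures left open in [2, §3.4].

## 2 Background and Notations

### 2.1 Sinkhorn algorithm

Let $\Omega\subset\mathbb R^d$ be compact with diameter $D$, let $\tau>0$, and put

$$
\Delta=\frac{D^2}{2\tau},\qquad k(x,y)=e^{-|x-y|^2/(2\tau)},\qquad K\mu(x)=\int k(x,y)\,d\mu(y).
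$$

Given a row marginal $q$ and a column marginal $p$ on $\Omega$, the Sinkhorn run for $(q,p)$ is the sequence of measures

$$
\beta_0=p,\qquad \alpha_j=\frac{q}{K\beta_{j-1}},\qquad \beta_j=\frac{p}{K\alpha_j}.\tag{1}
$$

After $l=2m+1$ normalizations the plan is $\pi^l_{q,p}=\alpha_{m+1}(dx)\,k(x,y)\,\beta_m(dy)$, as in [2, Appendix B]. The entropic optimal plan $\pi^\infty_{q,p}$ has the same form, with $\alpha_\infty K\beta_\infty=q$ and $\beta_\infty K\alpha_\infty=p$.

### 2.2 Drift field

The level-$l$ drift of [2] is

$$
V^l_{q,p}(x)=\int y\,\pi^l_{q,p}(dy\mid x)-\int y\,\pi^l_{q,q}(dy\mid x)
=\tau\nabla\log\frac{K\beta_m^{q,p}(x)}{K\beta_m^{q,q}(x)},\tag{2}
$$

where superscripts name the run. The last expression defines the field on all of $\mathbb R^d$. Finite levels are always odd, since the algorithm ends with a row normalization. The population training loss has the value $\int|V^l_{q,p}|^2dq$.

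The Poincaré constant $C_P(q)\in[0,\infty]$ is the least constant such that $\operatorname{Var}_q\phi\le C_P(q)\int|\nabla\phi|^2dq$ for all smooth $\phi$ on $\mathbb R^d$. The letters $C,c$ denote positive absolute constants.

## 3 Identifiability of the Truncated Sinkhorn Drift

### 3.1 Levels that identify the target

**Theorem 3.1.** *Let $p,q$ be any probability measures on $\Omega$, and set*

$$
N=\min\Big\{1+e^{\Delta},\ 2+\frac{C_P(q)D^2}{4\tau^2}\Big\}.
$$

*Suppose that $l\in\{1,3,\infty\}$ or $l\ge CN(\Delta+\log N)$. If $V^l_{q,p}$ vanishes on a set of Hausdorff dimension greater than $d-1$, then $p=q$.*

The cases $l=1,\infty$ are essentially known and are included for completeness. The latter contains [2, Proposition 3.7]. Since the drift is continuous, at all these levels zero training loss implies $p=q$ whenever $\dim_H\operatorname{supp}q>d-1$.

Convergence of Sinkhorn's algorithm alone would give only $p\approx q$. To get equality, we show that zero drift forces $p=e^uq$, where $u$ is the difference between the next increments of the two runs. At a late iteration this difference is a strict contraction of $u$, so $u$ is constant. Appendices A and B give the proof.

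### 3.2 Levels that do not

**Theorem 3.2.** *Let $d\ge1$, $\tau>0$, and let $l\ge5$ be odd. There are a compact convex body $\Omega\subset\mathbb R^d$ and probability measures $p\ne q$, with strictly positive real-analytic densities on $\Omega$, such that*

$$
V^l_{q,p}(x)=0\qquad\text{for all }x\in\mathbb R^d.
$$

*The body can be chosen with the following further properties.*

1. *Every $q$ in a nonempty weakly open subset of $\mathcal P(\Omega)$ has zero drift toward some $p\ne q$.*
2. *If $d\ge2$, then $\Delta\le C\log l$.*
3. *If $d\ge d_0$, where $d_0$ is an absolute constant, then $\Delta\le\log l+C$.*

These measures satisfy the regularity assumptions of [2], so the failure is due to truncation alone.

The proof finds a discrete $q$ at which the map $p\mapsto\beta_m^{q,p}$ reverses orientation. A degree argument then produces a second preimage and shows that it survives smoothing (Appendix C). We construct such a $q$ on the line for every $m\ge2$ (Appendix D). A different construction gives exponentially large $m$ (Appendix E).

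### 3.3 Singular and empirical models

For uniform measures on $n$ distinct points, He et al. prove that zero drift at the model particles implies $p=q$ when $n=2$. They leave $n\ge3$ open.

**Proposition 3.3.** *Fix $\tau>0$ and a level $l$, finite or infinite.*

1. *For all $n\ge3$ and $d\ge2$ there are $p\ne q$, each uniform on $n$ distinct points of $\mathbb R^d$, with $V^l_{q,p}=0$ on $\operatorname{supp}q$.*
2. *For all $d\ge1$, if $p$ is uniform on the unit ball, there is a uniform measure $q$ on a sphere with $V^l_{q,p}=0$ on that sphere.*

Part 2 shows that dimension $d-1$ does not suffice in Theorem 3.1. Appendix F proves both parts.

## 4 Computational tradeoff

Let $L(t)$ be the largest finite level at which $V^l_{q,p}\equiv0$ for some $p\ne q$, over all dimensions and all domains with $\Delta\le t$. Theorem 3.1 and part 3 of Theorem 3.2 give the following.

**Corollary 4.1.** *For all sufficiently large $\Delta$,*

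$$
c\,e^{\Delta}\le L(\Delta)\le C\Delta e^{\Delta}.
$$

Thus the lowest temperature at which a budget of $l$ normalizations guarantees identifiability is $(1+o(1))D^2/(2\log l)$ as $l\to\infty$.

Regular models need far fewer iterations. If $q$ has a density bounded above and below on a connected Lipschitz domain, then $C_P(q)<\infty$. For such a fixed $q$, the threshold in Theorem 3.1 is $O(\tau^{-3})$ as $\tau\to0$, uniformly over all targets on $\Omega$.

## Conclusion

The identifiability theorem of [2] extends to the field computed by its algorithm if the number of normalizations is at most three or exceeds a finite threshold. Every other finite level fails on some domain, even for smooth positive densities. The worst-case threshold has exponential rate exactly $D^2/(2\tau)$.

**Limitations.** The bounds in Corollary 4.1 differ by a factor $\Delta$, and we have not computed $d_0$. The results concern exact zeros for the Gaussian kernel and do not address minibatch noise. We do not claim that the false equilibria attract training. The $n$-particle question remains open for $d=1$.

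## Appendix A. Zero Drift as an Equation for the Density Ratio

Write $\|f\|=\max_\Omega f-\min_\Omega f$ for the oscillation, and let $M_\mu f=K(f\mu)/K\mu$, a Markov operator.

We use Birkhoff's estimate, which Franklin and Lorenz [10] applied to matrix scaling. If the density ratio of two probability measures lies in $[a,ae^h]$, their total variation distance is at most

$$
\frac{(ae^h-1)(1-a)}{ae^h-a}\le\tanh(h/4).
$$

The log-ratio of $M_\mu(x,\cdot)$ and $M_\mu(x',\cdot)$ is $\langle x-x',y\rangle/\tau$ plus a constant, so its oscillation is at most $2\Delta$. The estimate therefore gives

$$
\|M_\mu f\|\le\tanh(\Delta/2)\|f\|,\qquad
\|(M_{e^w\mu}-M_\mu)f\|\le\tfrac12\|w\|\,\|f\|.\tag{3}
$$

For the run $(q,p)$, put $g_0=0$ and, for $j\ge1$,

$$
g_j=-\log K\alpha_j,\quad v_j=g_j-g_{j-1},\quad A_j=M_{\beta_{j-1}},\quad B_j=M_{\alpha_j},\quad P_j=B_jA_j.
$$

Then $\beta_j=e^{g_j}p$, $\|g_j\|\le\Delta$, and $g_j$ is $D/\tau$-Lipschitz on $\Omega$. Multiplying $p$ or $q$ by a positive number changes $g_j$ by a constant and leaves the operators unchanged. We may thus use unnormalized marginals when convenient.

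We have $g_j=\mathcal S_p(g_{j-1})$, where

$$
\mathcal S_p(g)=-\log K\big(q/K(e^gp)\big).
$$

The derivative of $\mathcal S_p$ at any point has the form $M_\alpha M_\beta$, and at $g_{j-1}$ it equals $P_j$. By (3), $\mathcal S_p$ contracts oscillation by the factor $\tanh(\Delta/2)$. In particular,

$$
\|v_{j+1}\|\le\Delta\tanh(\Delta/2)^j.\tag{4}
$$

Fix $q$. For $u\in C(\Omega)$ let $\Theta_j(u)=u+g_j^{q,e^uq}$, so that $\beta_j^{q,e^uq}=e^{\Theta_j(u)}q$. Then

$$
\Theta_0(u)=u,\qquad \Theta_{j+1}(u)=u+\mathcal S_q(\Theta_j(u)).\tag{5}
$$

The derivative of $\Theta_m$ at $u$ is therefore

$$
J_m=I+P_m+P_mP_{m-1}+\dots+P_m\cdots P_1,\tag{6}
$$

computed along the run $(q,e^uq)$. We use (6) to define $J_m^{q,p}$ for any run.

**Lemma A.1.** *For $p,q\in\mathcal P(\Omega)$, we have $V^{2m+1}_{q,p}\equiv0$ on $\mathbb R^d$ if and only if $p\propto e^uq$ for some $u\in C(\Omega)$ with $\Theta_m(u)-\Theta_m(0)$ constant.*

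*Proof.* By (2), zero drift means $K\beta_m^{q,p}=aK\beta_m^{q,q}$ for some $a>0$. Gaussian convolution is injective on finite signed measures, so this is equivalent to $\beta_m^{q,p}=a\beta_m^{q,q}$. Given this identity, take $u=\log a+g_m^{q,q}-g_m^{q,p}$. The converse follows from $\beta_m^{q,e^uq}=e^{\Theta_m(u)}q$. ∎

## Appendix B. Proof of Theorem 3.1

### B.1 Decay along a run

Polynomial Sinkhorn rates under regularity of a marginal appear in [11, 12], and convergence of derivatives of the iterates in [13]. We need a version that is uniform in $p$, and we prove it directly.

**Lemma B.1.** *Let $\rho=1-1/N$. There is $H\ge1$ with $\log H\le C(\Delta+\log N)$ such that, for every $p\in\mathcal P(\Omega)$ and $0\le i\le j$,*

$$
\|P_j\cdots P_{i+1}f\|\le H\rho^{j-i}\|f\|,\qquad \|v_{j+1}\|\le H\rho^j.
$$

*Proof.* If $N=1+e^\Delta$, then $\tanh(\Delta/2)=1-2/N$. In this case (3) and (4) give the claim with $H=1+\Delta$. Suppose instead that $N=2+G$ with $G=C_P(q)D^2/(4\tau^2)$.

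**Step 1: A variance inequality.** Let $(X,Y)$ have law $\pi^{2j-1}$. Its marginals are $q$ and $p_j=e^{-v_j}p$, and $A_j,B_j$ are its two conditional expectation operators. We have

$$
\nabla A_jf(x)=\tau^{-1}\operatorname{Cov}(Y,f(Y)\mid X=x).
$$

The variance of $Y$ in any unit direction is at most $D^2/4$. The Poincaré and Cauchy–Schwarz inequalities give

$$
\operatorname{Var}_q(A_jf)\le G\,\mathbb E\operatorname{Var}(f(Y)\mid X)
=G\big(\operatorname{Var}_{p_j}f-\operatorname{Var}_q(A_jf)\big).
$$

Hence $A_j$ and its adjoint $B_j$ have norm at most $\sqrt\rho$ on mean-zero functions. Consequently $A_jB_j$ contracts the standard deviation $\operatorname{sd}_q$ by $\rho$, and $P_j$ contracts $\operatorname{sd}_{p_j}$ by $\rho$.

Also, the kernels of $A_j$ and $B_j$ have densities at most $e^{2\Delta}$ with respect to $p$ and $q$ respectively.

**Step 2: The increments.** Since $\int e^{-v_j}dp=1$, (4) gives $|v_j|\le\Delta$. Put $\phi_j=A_je^{v_j}=K\beta_j/K\beta_{j-1}$. From (1),

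$$
\int\phi_j\,dq=1,\qquad e^{v_{j+1}}=B_{j+1}\phi_j,\qquad \phi_{j+1}=A_{j+1}B_{j+1}\phi_j.
$$

Thus $\operatorname{sd}_q\phi_j\le e^\Delta\rho^{j-1}$, and so $|e^{v_{j+1}}-1|\le e^{3\Delta}\rho^{j-1}$. Using $|v_{j+1}|\le\Delta$ and $\rho\ge1/2$, we obtain

$$
\|v_{j+1}\|\le4e^{4\Delta}\rho^j\qquad(j\ge0).
$$

**Step 3: The products.** Let $j_0=\lceil N\log(4Ne^{4\Delta})\rceil$, so that $\sum_{j>j_0}\|v_j\|\le1$. Changing measure between $p$ and $p_j$ gives

$$
\operatorname{sd}_p(P_jf)\le e^{\|v_j\|/2}\rho\operatorname{sd}_pf.
$$

Moreover, $\operatorname{sd}_pf\le\|f\|/2$ and $\|P_jf\|\le2e^{2\Delta}\operatorname{sd}_pf$.

Consider a product of more than $j_0+1$ factors. The first $j_0$ factors applied do not increase oscillation. Estimate the following ones in $\operatorname{sd}_p$, and use the last one to return to oscillation. This yields

$$
\|P_j\cdots P_{i+1}f\|\le e^{2\Delta+1/2}\rho^{j-i-j_0-1}\|f\|.
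$$

For shorter products this bound is trivial. Take $H=4e^{4\Delta}\rho^{-j_0-1}$ and use $-\log\rho\le2/N$. ∎

### B.2 Completion of the proof

The zero set of a nonzero real-analytic function $f$ on $\mathbb R^d$ is covered by the countably many hypersurfaces $\{\partial^\gamma f=0,\ \nabla\partial^\gamma f\ne0\}$. It therefore has dimension at most $d-1$. The field (2) is real-analytic, so the hypothesis gives $V^l_{q,p}\equiv0$.

If $l=\infty$, injectivity of $K$ gives $\beta^{q,p}_\infty=a\beta^{q,q}_\infty$. Then $\alpha^{q,p}_\infty=\alpha^{q,q}_\infty/a$, and the column marginals $\beta_\infty K\alpha_\infty$ coincide.

Now let $l=2m+1$ and take $u$ from Lemma A.1. We must show that $\|u\|=0$. This is immediate for $m=0$. For $m=1$, (5) gives

$$
\|u\|=\|\mathcal S_q(u)-\mathcal S_q(0)\|\le\tanh(\Delta/2)\|u\|,
$$

which again forces $\|u\|=0$.

For general $m$, apply (5) once more and use $\mathcal S_q(g+a)=\mathcal S_q(g)+a$ for constants $a$. This gives

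$$
u=(\Theta_{m+1}-\Theta_m)(u)-(\Theta_{m+1}-\Theta_m)(0)
=\int_0^1(J_{m+1}-J_m)^{q,e^{su}q}\,u\,ds.\tag{7}
$$

Fix $s$ and let $z_j=(J_{j+1}-J_j)u$. Since $J_{j+1}=I+P_{j+1}J_j$,

$$
z_0=P_1u,\qquad z_j=P_{j+1}z_{j-1}+(P_{j+1}-P_j)J_{j-1}u.
$$

We have $\beta_j=e^{v_j}\beta_{j-1}$, $\alpha_{j+1}=\alpha_j/A_je^{v_j}$, and $\|\log A_je^{v_j}\|\le\|v_j\|$. Hence (3) gives $\|(P_{j+1}-P_j)f\|\le\|v_j\|\|f\|$. Also $\|J_{j-1}u\|\le j\|u\|$. Unrolling the recursion and applying Lemma B.1,

$$
\|z_m\|\le\Big(H\rho^{m+1}+H^2\rho^{m-1}\sum_{j=1}^mj\Big)\|u\|
\le32H^2N^2e^{-(m+1)/(2N)}\|u\|.
$$

The last step uses $\rho^{m-1}\le4e^{-(m+1)/N}$ and $t^2\le8e^{t/2}$ for $t\ge0$. The coefficient is independent of $s$. It is less than one when $l\ge CN(\Delta+\log N)$ with $C$ large enough, and then (7) forces $\|u\|=0$. ∎

## Appendix C. From a Negative Determinant to False Equilibria

When $p$ has finite support, $P_jf$ depends only on the values of $f$ on $\operatorname{supp}p$. We then view $P_j$ and $J_m^{q,p}$ as matrices indexed by that support.

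**Lemma C.1.** *Suppose that $q_0\in\mathcal P(\Omega)$ has finite support and $\det J_m^{q_0,q_0}<0$. Then, for every $q$ in a weak neighborhood of $q_0$, there is a real-analytic $u$ such that $p=e^uq$ is a probability measure, $p\ne q$, and $V^{2m+1}_{q,p}\equiv0$.*

*Proof.* On the Banach space $E=C(\Omega)/\mathbb R$, define

$$
F_q(u)=g_m^{q,q}-g_m^{q,e^uq}.
$$

Then $u-F_q(u)=\Theta_m(u)-\Theta_m(0)$. By Lemma A.1, every fixed point of $F_q$ gives zero drift.

The map $(q,u)\mapsto F_q(u)$ is continuous, with the weak topology on $q$. Its values are $2D/\tau$-Lipschitz and have oscillation at most $2\Delta$, so they lie in one compact subset of $E$.

We use the Leray–Schauder degree [14, §8]. It is additive over regions, and it is invariant under compact homotopies with no fixed point on the boundary. If $I-F'$ is invertible at a fixed point, that point is isolated and has local degree $(-1)^s$. Here $s$ counts the negative eigenvalues of $I-F'$ with algebraic multiplicity.

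The homotopy $I-tF_q$ shows that $I-F_q$ has degree $1$ on the ball of radius $2\Delta+1$.

For $q=q_0$, the derivative at the fixed point $0$ is $J_m$. The operator $J_m-I$ factors through restriction to $\operatorname{supp}q_0$. Hence the eigenvalues of $J_m$ other than $1$ are those of the finite matrix, with the same multiplicities. Passing to $E$ removes only the eigenvalue $m+1$ carried by the constants. So $I-F_{q_0}$ has degree $-1$ on a small ball $\{\|u\|<r\}$.

By compactness and continuity, $F_q$ has no fixed point of norm $r$ for $q$ in a small $W_1$-ball around $q_0$. That ball is convex, so the degree on $\{\|u\|<r\}$ remains $-1$ throughout it. Additivity now gives a fixed point $u\ne0$ in $E$.

This $u$ is real-analytic because $F_q(u)$ is. If $e^uq$ were proportional to $q$, we would have $u=F_q(u)=0$ in $E$. Adding a constant to $u$ normalizes $p$. ∎

By dilation we may assume $\tau=1$ from now on.

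## Appendix D. A Negative Determinant on the Line for Every $m\ge2$

We first embed a run with different marginals in a run with equal marginals.

**Lemma D.1.** *Let $\mu,\nu$ be positive measures with finite supports $X\subset(-\infty,0)$ and $Y\subset(0,\infty)$. If $\det J_m^{\mu,\nu}<0$, then $\det J_m^{q,q}<0$ for some finitely supported $q$ on $\mathbb R$.*

*Proof.* Take $q=\eta\mu+\nu+e^{R^2/2}\delta_R$, and let $R\to\infty$ with $\eta>0$ fixed. The quantity $k(z,R)e^{R^2/2}=e^{Rz-z^2/2}$ tends to $0$ on $X$ and to $\infty$ on $Y$. Induction in (1) gives

$$
\alpha_j(\{R\})\to1,\qquad e^{-R^2/2}\beta_j(\{R\})\to1,\qquad \alpha_j|_Y\to0.
$$

The same induction shows that $\alpha_j|_X$ and $\beta_j|_{X\cup Y}$ tend to the run for $(\eta\mu,\nu+\eta\mu)$. Thus $P_j$ tends to the direct sum of the matrix for that run and a diagonal entry $1$ at $R$. Hence

$$
\det J_m^{q,q}\to(m+1)\det J_m^{\mu,\nu+\eta\mu}.
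$$

Now let $\eta\to0$. The columns of $P_j$ indexed by $X$ tend to zero, and its $Y\times Y$ block tends to $P_j^{\mu,\nu}$. The last determinant therefore tends to $\det J_m^{\mu,\nu}$. ∎

**Proposition D.2.** *For every $m\ge2$, some finitely supported $q$ on $\mathbb R$ satisfies $\det J_m^{q,q}<0$.*

*Proof.* We use a zero-temperature limit; see [15] for a study of Sinkhorn's algorithm in that regime. A separate group of rows will make each $P_j$ a prescribed shift.

**Step 1: The measures.** Let $Y_0=\{-2,-1,0,1,2\}$ and $Y=Y_0\cup\{-7,7\}$. For an integer $\xi$, write $[\xi]$ for the nearest point of $Y_0$. Set

$$
\sigma_1=\dots=\sigma_{m-2}=0,\qquad\sigma_{m-1}=2,\qquad\sigma_m=-1.
$$

For a large $\lambda$, put $a_1=\lambda$ and $a_{j+1}=a_j+\lambda-\sigma_j$. The set $X$ and a function $Q$ on it are given by

$$
x_{j,i}=i+\sigma_j-a_j,\qquad
Q(x_{j,i})=\sigma_j(i+\sigma_j)-\tfrac12\big(i+\sigma_j-[i+\sigma_j]\big)^2
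$$

for $1\le j\le m$ and $i\in Y_0$, together with

$$
x_+=-\lambda/2,\qquad x_-=-(m+1)\lambda,\qquad Q(x_\pm)=20.
$$

Note that $Q(x_{j,i})\le8$, and that $X$ lies to the left of $Y$. Run (1) at temperature $\varepsilon$, with row masses $\mu(x)=e^{Q(x)/\varepsilon}$ and column masses $\nu(y)=e^{\lambda y/\varepsilon}$.

**Step 2: The limit $\varepsilon\to0$.** Define $h_j=0$ on $Y_0$, $h_1(\pm7)=0$, and

$$
h_{j+1}(\pm7)=h_j(\pm7)+20\mp7\sigma_j-\sigma_j^2/2.
$$

These numbers are nonnegative and independent of $\lambda$. We claim that, for $1\le j\le m$,

$$
\lim_{\varepsilon\to0}\varepsilon\log\beta_{j-1}(y)=a_jy-h_j(y)+\text{const}.\tag{8}
$$

This holds for $j=1$. Assume it for $j$, and put $c_j(x,y)=\frac12(x+a_j-y)^2+h_j(y)$. Then

$$
\Pi_j(x,y):=\lim_{\varepsilon\to0}\varepsilon\log\pi^{2j-1}(x,y)=Q(x)-c_j(x,y)+\min_{y'\in Y}c_j(x,y').
$$

For $x=x_{j,i}$ we have $|x+a_j|\le4$, so the unique minimizer is $[i+\sigma_j]$. For $y\in Y_0$ this gives

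$$
\Pi_j(x_{j,i},y)=\sigma_jy+\sigma_j^2/2-(i-y)^2/2.
$$

Every other row has $|x+a_j|\ge\lambda/2-O(1)$. Its unique minimizer is $7$ or $-7$, according to the sign of $x+a_j$. At every other column, $\Pi_j(x,y)\to-\infty$ as $\lambda\to\infty$. In particular, $\Pi_j(x_\pm,\pm7)=20$.

Fix $\lambda$ large enough for all $j\le m$. Each column of $\Pi_j$ then has a unique maximum:

- For $y\in Y_0$, it is attained at $x_{j,y}$ and equals $\sigma_jy+\sigma_j^2/2$.
- For $y=\pm7$, it is attained at $x_\pm$ and equals $20$.

Substituting these values into $\beta_j(y)=\beta_{j-1}(y)\nu(y)/\sum_x\pi^{2j-1}(x,y)$ proves (8) for $j+1$.

Since the row and column maxima are unique, $A_j$ and $B_j$ concentrate on them. Thus

$$
P_jf(y)\to f([y+\sigma_j])\quad(y\in Y_0),\qquad P_jf(\pm7)\to f(\pm7).
$$

**Step 3: The determinant.** Put $n=m-1$. On $Y_0$, the limit of (6) is

$$
J_mf(y)=f(y)+f([y-1])+nf\big([[y-1]+2]\big).
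$$

Its determinant is

$$
\det\begin{pmatrix}
2&0&n&0&0\\
1&1&n&0&0\\
0&1&1&n&0\\
0&0&1&1&n\\
0&0&0&1&1+n
\end{pmatrix}=(n+2)(1-2n)<0.
$$

The points $\pm7$ contribute a factor $(m+1)^2$. Hence $\det J_m^{\mu,\nu}<0$ for small $\varepsilon$. Dilate space to make the temperature $1$, translate so that the origin separates $X$ from $Y$, and apply Lemma D.1. ∎

## Appendix E. A Negative Determinant After Exponentially Many Iterations

### E.1 The weak-interaction limit

Let $\kappa$ be a symmetric nonnegative matrix with zero diagonal, and let $q_i>0$. Consider

$$
\dot b_i=u_ib_i+\sum_j\kappa_{ij}\Big(b_j-\frac{q_jb_i^2}{q_ib_j}\Big),\qquad b(0)=q.\tag{9}
$$

Call $(\kappa,q)$ *reversing* if, at $u=0$, the solution exists and is positive on $[0,1]$, and $\det\partial_ub(1)<0$. This is an open condition. Recovering $u$ from $b(1)$ is analogous to the parabolic inverse source problem with final-time data [16].

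**Lemma E.1.** *Let $(\kappa,q)$ be reversing. For each $m$, place the masses $q_i$ at points $x_i^{(m)}$ such that $m\,k(x_i^{(m)},x_j^{(m)})\to\kappa_{ij}$ for $i\ne j$. Then $\det J_m^{q,q}<0$ for all large $m$.*

*Proof.* The kernel matrix is $I+\kappa^{(m)}/m$, with $\kappa^{(m)}\to\kappa$. With entrywise operations, one step of the run $(q,e^{u/m}q)$ is

$$
b\longmapsto\frac{e^{u/m}q}{K(q/Kb)}
=b+\frac1m\Big(ub+\kappa b-\frac{b^2}{q}\,\kappa(q/b)\Big)+o(1/m).
$$

The remainder is $o(1/m)$ in $C^1$, locally uniformly in $(b,u)$ with $b>0$. The initial value is $e^{u/m}q$. Convergence of Euler's method, applied to (9) and its variational equation, gives at $u=0$

$$
m^{-1}\operatorname{diag}(\beta_m)J_m^{q,q}=\partial_u\beta_m\longrightarrow\partial_ub(1).
$$

Taking determinants proves the lemma. ∎

### E.2 A reversing system

**Lemma E.2.** *There is a reversing pair whose graph is a triangle with a path attached to each of two vertices.*

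*Proof.* We first force three unit masses externally. We then generate the forcing with the two paths. Consider

$$
\dot b_i=u_ib_i+f_i(t)+\sum_{j\ne i}\kappa_{ij}(b_j-b_i^2/b_j),\qquad b_i(0)=1,\quad i=1,2,3,\tag{10}
$$

with $\kappa_{13}=\kappa_{23}=\eta$ and $\kappa_{12}=\eta^3$. At $u=0$, the matrix $Z=\partial_ub$ solves

$$
\dot Z=\Lambda Z+\operatorname{diag}(b),\qquad Z(0)=0,
$$

where

$$
\Lambda_{ij}=\kappa_{ij}(1+b_i^2/b_j^2)\quad(i\ne j),\qquad
\Lambda_{ii}=-2b_i\sum_{j\ne i}\kappa_{ij}/b_j.
$$

**Step 1: No forcing.** If $f=0$, then $b\equiv1$ and $\Lambda$ is a constant matrix $\Lambda^0$. At time $1$, the matrix $Z$ equals

$$
Z^0=\int_0^1e^{s\Lambda^0}ds=I+\tfrac12\Lambda^0+\tfrac16(\Lambda^0)^2+O(\eta^3).
$$

Therefore

$$
\omega:=Z^0_{21}Z^0_{33}-Z^0_{23}Z^0_{31}=\tfrac23\eta^2-\eta^2+O(\eta^3).
$$

Fix $\eta>0$ small enough that $\omega<0$.

**Step 2: Two late pulses.** Take $f_i=\dot F_i$, where

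$$
F_1=R^7e^{R^8(t-1)},\qquad F_2=R^4e^{R^9(t-1)},\qquad F_3=0.
$$

Let $R\to\infty$, and put $t_0=1-R^{-7}$ and $W=[t_0,1]$. The forcing tends to zero uniformly on $[0,t_0]$. Hence $b(t_0)=1+o(1)$ and $Z(t_0)=Z^0+o(1)$.

On $W$, the ratio $\zeta_i=b_i/(1+F_i)$ satisfies

$$
\dot\zeta_i=\frac{\dot F_i}{1+F_i}(1-\zeta_i)+O(1+F_1+F_2)
$$

as long as all three ratios lie in $[1/2,2]$. The first term moves $\zeta_i$ toward $1$, and the second has integral $O(1/R)$ over $W$. So the solution exists up to time $1$, and

$$
b_i=(1+o(1))(1+F_i)\quad\text{uniformly on }W.\tag{11}
$$

Since $F_2\le F_1$, it follows that $\Lambda_{21},\Lambda_{31},\Lambda_{32}=O(1)$ on $W$, and

$$
\int_W\Big(\Lambda_{23}+\sum_i(|\Lambda_{ii}|+b_i)\Big)=O(1/R),\qquad
\int_W(\Lambda_{12}+\Lambda_{13})=O(R^6).
$$

Let $z_i$ and $z_i^0$ be the rows of $Z$ and $Z^0$. Consider the linear system for $(R^{-6}z_1,z_2,z_3)$. Its coefficients $R^{-6}\Lambda_{12}$ and $R^{-6}\Lambda_{13}$ have bounded integrals over $W$. All other coefficients and all source terms have $L^1(W)$ norm $O(1/R)$, because $R^6|W|=1/R$.

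By Grönwall's inequality this system stays bounded. Integrating it gives, uniformly on $W$,

$$
z_2=z_2^0+o(1),\qquad z_3=z_3^0+o(1),\qquad
R^{-6}z_1=\theta_2z_2^0+\theta_3z_3^0+o(1),
$$

where $\theta_j(t)=R^{-6}\int_{t_0}^t\Lambda_{1j}$ is nonnegative and bounded.

Let $\mathsf m_i$ be the principal minor of $Z$ that omits row and column $i$. Then

$$
\mathsf m_1=O(1),\qquad \mathsf m_2=R^6(\omega\theta_2+o(1)),\qquad \mathsf m_3=O(R^6).\tag{12}
$$

**Step 3: The sign.** Jacobi's formula reads

$$
\frac{d}{dt}\det Z=(\operatorname{tr}\Lambda)\det Z+\sum_ib_i\mathsf m_i.
$$

Its integrating factor is $1+o(1)$ uniformly on $W$. By (11) and (12), the terms $i=1,3$ contribute $O(1/R)$.

On $[1-2R^{-8},1-R^{-8}]$ we have $F_1\ge e^{-2}R^7$ and $F_2=o(1)$, so $\Lambda_{12}\ge cR^{14}$ there. Hence $\theta_2(t)\ge c$ for $t\ge1-R^{-8}$. The integral of $b_2$ is $(1+o(1))R^{-5}$, both over $W$ and over $[1-R^{-8},1]$. Since $\omega<0$, we conclude that

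$$
\det Z(1)\le O(1)-cR.
$$

Fix $R$ so that $\det Z(1)<0$. By continuous dependence, this remains true after replacing $f_1,f_2$ by their Taylor polynomials at $0$ of a sufficiently large degree $r-1$. All coefficients of these polynomials are positive.

**Step 4: Removing the forcing.** To each vertex $i\in\{1,2\}$ attach a path $i,i_1,\dots,i_r$ whose edges have weight $\varepsilon$. Give $i_s$ the mass $\varepsilon^{-s}f_i^{(s-1)}(0)$.

Use the variables $w_{i,s}=\varepsilon^sb_{i_s}$, and set $w_{i,r+1}=0$. Since $q_{i_s}/b_{i_s}=w_{i,s}(0)/w_{i,s}$, system (9) becomes

$$
\dot w_{i,s}=u_{i_s}w_{i,s}+w_{i,s+1}+O(\varepsilon),\qquad w_{i,s}(0)=f_i^{(s-1)}(0),
$$

together with (10), in which $f_i$ is replaced by $w_{i,1}+O(\varepsilon)$. The right-hand sides are smooth in $\varepsilon$, $u$ and the positive state variables.

At $\varepsilon=0$ and $u=0$, we have $w_{i,s}=f_i^{(s-1)}>0$. The derivative of the final state with respect to $u$ is then block triangular. Its diagonal blocks are $Z(1)$ and the positive numbers $\int_0^1w_{i,s}\,dt$. Its determinant is thus negative, and remains so for small $\varepsilon>0$. ∎

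### E.3 Proof of Theorem 3.2

Proposition D.2 gives a finitely supported $q_0$ with negative determinant for every $m\ge2$ and $d\ge1$. For large $m$ we can control its diameter using Lemmas E.1 and E.2. Let $n$ be the number of vertices in Lemma E.2, and put $d_0=n-1$.

For $d\ge2$, draw the graph in a plane with edge lengths $\sqrt{2\log(m/\kappa_{ij})}$. Let the two paths point radially away from the centroid of the triangle. The triangle is asymptotically equilateral, so for large $m$ nonadjacent vertices are at distance at least $\frac32\sqrt{2\log m}$. Their kernel entries are $o(1/m)$. Thus Lemma E.1 applies, and the squared diameter is $O(\log m)$.

For $d\ge d_0$, first replace the zero off-diagonal entries of $\kappa$ by a small positive number. The pair remains reversing. The ratios of the numbers $2\log(m/\kappa_{ij})$ tend to one. For large $m$ these numbers are therefore the squared edge lengths of a simplex in $\mathbb R^{d_0}$, since the normalized Gram matrix tends to that of a regular simplex. Lemma E.1 applies, and half the squared diameter is $\log m+O(1)$.

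The finitely many remaining values of $m$ are covered by Proposition D.2, after enlarging the constants.

Finally, let $\Omega$ be a sufficiently small closed neighborhood of the convex hull of $\operatorname{supp}q_0$, and apply Lemma C.1. The resulting weakly open set contains the normalized restriction to $\Omega$ of $q_0$ convolved with a narrow Gaussian. This measure $q$ and its false target $p=e^uq$ have positive real-analytic densities. ∎

## Appendix F. Proof of Proposition 3.3

For part 1, work in a coordinate plane identified with $\mathbb C$. Let $p$ be uniform on the points $e^{\mathrm i\pi(2j+1)/n}$ and $q_r$ uniform on the points $re^{2\pi\mathrm ij/n}$, where $0\le j<n$. For part 2, let $q_r$ be uniform on the sphere of radius $r$. In both cases $q_r\ne p$ for every $r>0$.

Both measures are invariant under a group acting transitively on $\operatorname{supp}q_r$. This is the dihedral group in part 1 and the orthogonal group in part 2. Hence each $\alpha_j$ is a multiple of $q_r$. It follows that

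$$
\beta_j^{q_r,q_r}\propto q_r\quad(j\ge0),\qquad \beta_j^{q_r,p}\propto p/Kq_r\quad(j\ge1),
$$

and the same formulas hold for the converged scalings. By reflection symmetry, $V^l_{q_r,p}(re_1)=\phi(r)e_1$ for a continuous function $\phi$.

The cross conditional law at $re_1$ is the tilt by $e^{ry_1/\tau}$ of an invariant, hence centered, probability measure. As $r\to0$, that measure converges to one equivalent to $p$, under which $y_1$ has positive variance. In part 1, this is where $n\ge3$ is used. So the first coordinate of the cross barycenter is $(a+o(1))r$ with $a>0$. The self barycenter is $O(r^3)$. Thus $\phi(r)>0$ for small $r$.

As $r\to\infty$, the cross barycenter stays in the unit ball, while the first coordinate of the self barycenter is $(1+o(1))r$. Thus $\phi(r)\to-\infty$, and $\phi$ has a zero $r>0$. By transitivity, the drift then vanishes on all of $\operatorname{supp}q_r$. ∎
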